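# Bias and variance of two-layer neural networks: A reversal of roles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk bounds for neural networks usually consist of an approximation error, read as bias, and an estimation error, read as variance. We ask whether this reading is correct for the estimator of Wang and Lin, a two-layer ReLU network of width $m$ trained to global optimality with weight decay $\lambda$. Over the variation ball in dimension $d$, and for $m^{-(d+3)/d}+n^{-(d+3)/(2d+3)}\lesssim\lambda\lesssim1$, we show that the worst-case squared bias has exact order $\lambda$, while the worst-case variance has exact order $m^{-(d+3)/d}+n^{-(d+3)/(2d+3)}$. The two readings are thus reversed. The approximation rate governs the variance, whose order decreases with the width, and the estimation term in the known bound is bias. On the descending branch of the risk curve, targets with such large variance lie within approximation distance of every target. The variance lower bound for narrow networks also persists, up to logarithms, under arbitrarily weak regularization.

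## 1. Introduction

Since Geman, Bienenstock and Doursat (1992), the width of a neural network has been regarded as a device for exchanging bias against variance. A narrow network should be inaccurate but stable, and a wide one accurate but erratic. Experiments do not always agree: the measured variance often falls as the network grows (Neal et al., 2018; Z. Yang et al., 2020). Theory for fully trained networks has said little about this, because it bounds the risk and does not examine the mean of the estimator.

A clear instance is the work of Wang and Lin (2021). In the model
$$y_i=f^*(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
they fit a two-layer ReLU network of width $m$ with a penalty equivalent to weight decay. For fixed $d$, their prediction bound has order
$$m^{-(d+3)/d}+\min\Bigl(\frac{m\log n}{n},\sqrt{\frac{\log n}{n}}\Bigr).\tag{1}$$
They interpret the first term as bias and the second as variance, so that the variance grows with $m$ and then saturates. This raises two questions:

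- What are the actual bias and variance of this estimator?
- Can its variance be reduced by narrowing the network or by strengthening the penalty?

Let $B^2(m,\lambda)$ and $V(m,\lambda)$ be the worst-case integrated squared bias and variance, with expectations taken over both predictors and noise. Our main result (Theorem 1) is that
$$B^2(m,\lambda)\asymp\lambda,\qquad V(m,\lambda)\asymp m^{-(d+3)/d}+n^{-(d+3)/(2d+3)},\tag{2}$$
whenever $\lambda$ lies between a multiple of the last expression and a small constant. Under the overparametrized tuning of Wang and Lin, the squared bias has order $\sqrt{\log n/n}$ at every admissible width, and the term $m^{-(d+3)/d}$ is the order of the variance until the latter reaches its floor. Their bound remains valid, but its two terms exchange roles.

The mechanism is as follows. Some functions $g$ are far from every width-$m$ network of moderate norm. Yet a *random* width-$m$ network can equal $g$ on average, at a cost of only $m^{-(d+3)/d}$ in the training objective. A global minimizer must compete with this random network. Using that fact and a fixed point theorem, we perturb the target until the mean of the trained network is nearly $g$. A typical realization is still far from $g$, and hence far from its own mean.

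### 1.1. Related work

Approximation–estimation bounds for two-layer networks go back to Barron (1994). Parhi and Nowak (2023) identified the minimax rate $n^{-(d+3)/(2d+3)}$ over the variation ball, up to logarithms. Y. Yang and Zhou (2024) showed that truncated weight-decay networks attain it, up to a logarithm, at all sufficiently large widths. Our upper bounds refine this analysis. The main contribution here is the lower bounds, which cannot be read off from a risk bound.

Exact bias–variance decompositions are available for random feature models (e.g., Adlam and Pennington, 2020), where the estimator is linear in the responses. For least squares over a *convex* class, Kur, Putterman and Rakhlin (2023) bounded the variance by the minimax rate. Their general lower bound, for fixed design, is the square of that rate. They also used a fixed point theorem to find a target with small bias, an idea we adapt to find a target with large variance. The dominance of shrinkage error in the lasso was studied by van de Geer (2018).

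It is known that best approximation by networks is discontinuous (Kainen, Kůrková and Vogt, 1999), that their training problems can be unstable (Christof, 2021), and that unstable procedures tend to have large variance (Breiman, 1996). To our knowledge, the order of the variance of a trained finite-width network over this class has not been determined before.

### 1.2. Organization of the paper

Section 2 gives the setting and two approximation results. Section 3 develops tools for locating the mean of the estimator. Section 4 states the main results, Section 5 treats weak regularization, and Section 6 discusses the implications. Proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Notation

Let $|\cdot|$ be the Euclidean norm, $\mathbb B^d$ the closed unit ball of $\mathbb R^d$, and $\mathbb S^d$ the unit sphere of $\mathbb R^{d+1}$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\mu)$, and $\|\cdot\|_n$ for the norm under the empirical measure $\mu_n$. Put
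$$\alpha=\frac3{2d},\quad \gamma=1+2\alpha=\frac{d+3}{d},\quad m_*=n^{d/(2d+3)},\quad r_n=\frac{m_*}{n}=m_*^{-\gamma}=\frac{m_*^{-\alpha}}{\sqrt n}.$$
Positive constants $c,C$ may change between lines. They may depend on $d$ and on the quantities $\mu,M,\sigma_\varepsilon,\kappa$ introduced below, but never on $m$, $n$ or $\lambda$.

### 2.2. Neural networks and the target function class

For $w=(v,b)$, let $\phi_w(x)=\max(v^Tx+b,0)$. A network of width $m$ and its scaled variation norm are
$$g_\theta=\sum_{k=1}^ma_k\phi_{w_k},\qquad \nu(\theta)=\sum_{k=1}^m|a_k||w_k|.$$
Let $\mathcal N(m,R)$ be the set of such networks with $\nu(\theta)\le R$.

The variation norm $\Omega(f)$ is the least total variation of a signed measure $\beta$ on $\mathbb S^d$ with $f=\int\phi_w\,d\beta(w)$ on $\mathbb B^d$. The ball $\mathcal F_M=\{f:\Omega(f)\le M\}$ is the closed convex hull of the functions $\pm M\phi_w$, $w\in\mathbb S^d$, and is compact in the uniform norm. It is the target class of Wang and Lin, up to additive constants and a constant factor in $M$. With $\|h\|_*=\sup_{w\in\mathbb S^d}|\langle h,\phi_w\rangle|$, we have
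$$\sup|f|\le\sqrt2\,\Omega(f),\qquad \Omega(g_\theta)\le\nu(\theta),\qquad \langle f,h\rangle\le\Omega(f)\|h\|_*.$$
Finally, let $W=\{(v,b)\in\mathbb S^d:|b|\le|v|/2\}$, and let $\mathcal P_s$ consist of the finite sums $\sum_ka_k\phi_{w_k}$ with $w_k\in W$, $a_k\ge0$ and $\sum_ka_k\le s$.

### 2.3. Assumptions

The following conditions are in force throughout.

- **(C1)** $f^*\in\mathcal F_M$ for a constant $M>0$.
- **(C2)** The $x_i$ are independent with law $\mu$, which has a positive $C^\infty$ density on $\mathbb B^d$.
- **(C3)** The $\varepsilon_i$ are independent $N(0,\sigma_\varepsilon^2)$ variables, independent of the $x_i$, with $\sigma_\varepsilon>0$.

### 2.4. Approximation properties

The first result is an unbiased form of the usual approximation bound. Its construction comes from the approximation of zonoids (Bourgain and Lindenstrauss, 1988; Matoušek, 1996).

**Proposition 1.** *For any $x_1,\dots,x_n\in\mathbb B^d$, any $m\ge1$ and any $g$ with $\Omega(g)<\infty$, there is a random $G\in\mathcal N(m,\Omega(g))$ such that $\mathbb EG(x_i)=g(x_i)$ for all $i$ and*
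$$\mathbb E\|G-g\|_n^2\le C_d\,\Omega(g)^2m^{-\gamma},$$
*where $C_d$ depends only on $d$.*

The second supplies targets that are hard to approximate. Write $\delta_L=c_0L^{-\gamma/2}$, where $c_0\le1$ is fixed in Lemma 3. Distances are in $L_2(\mu)$.

**Proposition 2.** *(a) There are constants $c_1,L_0$ such that, for every integer $L\ge L_0$, some $t\in\mathcal F_1$ with $\|t\|=\delta_L$ has distance at least $\delta_L/2$ from $\mathcal F_{c_1}$.*

*(b) For every $R>0$ there is $c_R>0$ such that, for every $m$, some $t\in\mathcal F_1$ with $\|t\|\le m^{-\gamma/2}$ has distance at least $c_Rm^{-\gamma/2}$ from $\mathcal N(2m,R)$. Moreover, $t=g_+-g_-$ with $g_\pm\in\mathcal P_1$.*

## 3. Methodology and the mean of the estimator

### 3.1. Regularized estimation

The estimator minimizes
$$J_n(\theta)=\tfrac12\|y-g_\theta\|_n^2+\lambda\nu(\theta)$$
over networks of width $m$. This is equivalent to weight decay (Wang and Lin, 2021, Proposition 1). For $0\le\eta\le1$, an *$\eta$-minimizer* is any measurable, possibly randomized, rule $\hat\theta$ with $J_n(\hat\theta)\le\min J_n+\eta m^{-\gamma}$. Unless stated otherwise, $\eta=0$. Write $\hat f=g_{\hat\theta}$ and $\hat\nu=\nu(\hat\theta)$, and let $\mathbb E_f$ denote expectation when $f^*=f$. Define
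$$\operatorname{Var}_f(\hat f)=\mathbb E_f\|\hat f-\mathbb E_f\hat f\|^2,\qquad V(m,\lambda)=\sup_{f\in\mathcal F_M}\operatorname{Var}_f(\hat f),\qquad B^2(m,\lambda)=\sup_{f\in\mathcal F_M}\|\mathbb E_f\hat f-f\|^2.$$

Averaging the objective over the network $G$ of Proposition 1 gives, for every sample and every $g$,
$$\tfrac12\|y-\hat f\|_n^2+\lambda\hat\nu\le\tfrac12\|y-g\|_n^2+\lambda\Omega(g)+\{C_d\Omega(g)^2+\eta\}m^{-\gamma}.\tag{3}$$
Because $G$ is unbiased, no cross term appears, even if $g$ is far from the target. The population form of (3) is as follows.

**Proposition 3.** *Fix $\kappa>0$. There are constants $C',C$ such that, if $\lambda\ge\max(\kappa m^{-\gamma},C'r_n)$, then every $\eta$-minimizer satisfies, for all $f,g\in\mathcal F_M$,*
$$\tfrac18\mathbb E_f\|\hat f-g\|^2+\lambda\{\mathbb E_f\hat\nu-\Omega(g)\}\le\langle f-g,\mathbb E_f\hat f-g\rangle+\{C_d\Omega(g)^2+\eta\}m^{-\gamma}+Cr_n.\tag{4}$$

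### 3.2. A flat face of the variation ball

The penalty is linear on $\mathcal P_s$, so its effect there can be canceled by shifting the target.

**Proposition 4.** *There is a function $p$ with $\Omega(p)<\infty$, $\|p\|_*\le1$, and $\langle p,\phi_w\rangle=1$ for all $w\in W$. In particular, $\langle p,g\rangle=\Omega(g)$ for $g\in\mathcal P_s$.*

Set $\lambda_0=M/(3\Omega(p))$. Let $\lambda\le\lambda_0$, $g\in\mathcal P_s$ with $s\le M/3$, and $u\in\mathcal F_{M/3}$. Then $f=g+\lambda p+u$ lies in $\mathcal F_M$. With $e=\mathbb E_f\hat f-g$, inequality (4) gives
$$\tfrac18\mathbb E_f\|\hat f-g\|^2+\lambda\,\mathbb E_f\{\hat\nu-\langle p,\hat f\rangle\}-\langle u,e\rangle\le(C_ds^2+\eta)m^{-\gamma}+Cr_n.\tag{5}$$
The second term is nonnegative, and the right-hand side does not involve $\lambda$.

### 3.3. Steering the mean

We next choose $u$ so that the third term in (5) controls $e$.

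**Proposition 5.** *Let $\tilde f$ be an estimator with $\mathbb E_f\|\tilde f\|^2<\infty$ whenever $\Omega(f)<\infty$. Let $K$ be a nonempty closed symmetric convex subset of some $\mathcal F_R$, and let $\Omega(f_1)<\infty$ and $g\in L_2(\mu)$. Then there is $u\in K$ such that $e=\mathbb E_{f_1+u}\tilde f-g$ satisfies*
$$-\langle u,e\rangle=\sup_{u'\in K}\langle u',e\rangle.$$

## 4. Main results

### 4.1. Exact orders of bias and variance

**Theorem 1.** *Fix $\kappa>0$. There are constants $C_0,\eta>0$ such that, for sufficiently large $n$, all $m\ge1$ and*
$$\max\bigl(\kappa m^{-(d+3)/d},\,C_0n^{-(d+3)/(2d+3)}\bigr)\le\lambda\le\lambda_0,$$
*every $\eta$-minimizer, and in particular every global minimizer, satisfies*
$$B^2(m,\lambda)\asymp\lambda,\qquad V(m,\lambda)\asymp m^{-(d+3)/d}+n^{-(d+3)/(2d+3)}.$$

Wang and Lin use $\lambda_1\asymp\sqrt{\log n/n}$ in their Theorem 3 and $\lambda_2\asymp\max(m^{-\gamma},m\log n/n)$ in their Theorem 4. Both exceed $C_0r_n$ for large $n$, which gives the following.

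**Corollary 1.** *Let $n$ be sufficiently large. If $m\gtrsim(n/\log n)^{d/(2d+6)}$, as required in their Theorem 3, then*
$$B^2(m,\lambda_1)\asymp\sqrt{\log n/n},\qquad V(m,\lambda_1)\asymp m^{-\gamma}+r_n.$$
*If $\lambda_2\le\lambda_0$, then*
$$B^2(m,\lambda_2)\asymp m^{-\gamma}+m\log n/n,\qquad V(m,\lambda_2)\asymp m^{-\gamma}+r_n.$$

Thus the rise of (1) from its first valley to its plateau does occur in the worst case. It is a rise in bias, caused by letting $\lambda$ grow with $m$. Beyond $m_*$ the variance keeps the order $r_n$.

### 4.2. Local lower bounds

The targets with large variance are not confined to one part of the function space. On the descending branch of (1), where $\lambda_2\asymp m^{-\gamma}$, they can be found next to any target.

**Theorem 2.** *Fix $0<\kappa\le1$. There are constants $c,C$ with the following property. If $m\le cm_*$ and $\kappa\le\lambda m^\gamma\le1/\kappa$, then for every $f_0\in\mathcal F_M$ there is $f\in\mathcal F_C$ such that*
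$$\|f-f_0\|^2\le Cm^{-(d+3)/d},\qquad \operatorname{Var}_f(\hat f)\ge cm^{-(d+3)/d}.$$

## 5. Narrow networks under weak regularization

Theorem 1 requires $\lambda\gtrsim m^{-\gamma}$. One might suspect that the classical variance $m/n$ returns when the width alone does the regularizing. It does not.

**Theorem 3.** *For sufficiently large $n$, all $m\le m_*/(\log n)^4$ and all $0<\lambda\le\lambda_0$, every global minimizer satisfies*
$$V(m,\lambda)\ge c\,m^{-(d+3)/d}\{\log(em)\}^{-6(d+3)/d}.$$

The bound involves neither $n$ nor $\lambda$. At any fixed width, the worst-case variance stays bounded away from zero as $n\to\infty$.

## 6. Discussion

**Role of the width.** In the range of Theorem 1, the width offers no worst-case trade-off. At a given $\lambda$, widening the network leaves the order of the bias unchanged and lowers that of the variance until $m\asymp m_*$.

**Role of the penalty.** Raising $\lambda$ from order $r_n$ to a small constant increases the squared bias of a wide network by a polynomial factor, without lowering the order of its variance. Along the flat face of Section 3.2, the penalty shifts the estimator without damping it.

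**Limitations.** The unfavorable targets depend on $(m,n,\lambda)$, and differ between bias and variance. Individual targets may have much smaller variance. The dimension is fixed, and results up to constants cannot detect a second descent of constant relative size. We do not know whether the logarithm in Theorem 3 is necessary, and we have not treated wide networks with $\lambda\ll r_n$.

## Appendix A: Proofs for Section 2

We first linearize the ReLU on a hierarchy of cells. Write $\tilde x=(x,1)$. Constants in Lemmas 1 and 2 depend only on $d$.

**Lemma 1.** *Let $x_1,\dots,x_n\in\mathbb B^d$ and $2^J>4n$. There are nested partitions $\mathcal S_0,\dots,\mathcal S_J$ of $\mathbb S^d$ with $|\mathcal S_j|\le C2^{jd}$, and linear maps $\Lambda_S:\mathbb R^{d+1}\to L_2(\mu_n)$ for the cells of each level, such that*
$$\|\phi_w-\Lambda_Sw\|_n\le C2^{-3j/2},\qquad w\in S\in\mathcal S_j.$$
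*The left-hand side vanishes when $j=J$.*

*Proof.* Let $\xi$ be drawn, with equal probability, uniformly from the $\tilde x_i$ or uniformly from $\mathbb S^d$. Let $D(w,w')$ be the probability that $1\{\xi^Tw>0\}\ne1\{\xi^Tw'>0\}$. The spherical part gives $|w-w'|\le2\pi D(w,w')$.

Homogeneous halfspaces cut out $O(k^d)$ subsets of any $k$ points in $\mathbb R^{d+1}$. Haussler's packing lemma (Matoušek, 1999, Lemma 5.14) states that a set system with this growth has $O(\delta^{-d})$ members in any $\delta$-separated family. It extends from empirical measures to all probability measures by the law of large numbers. For $d=1$ the bound is immediate, since each indicator changes twice around the circle.

Choose maximal $2^{-j}$-separated sets for $D$. Send $w$ to a nearest point at level $J$, send that point to a nearest point at level $J-1$, and so on, breaking ties by a fixed rule. The fibers form nested partitions. The center $w_S$ of $S\in\mathcal S_j$ satisfies $D(w,w_S)\le2^{1-j}$ for $w\in S$.

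Put $(\Lambda_Sw)(x)=1\{\tilde x^Tw_S>0\}\tilde x^Tw$. This differs from $\phi_w$ on at most a fraction $2^{2-j}$ of the sample. At those points the difference is at most $|\tilde x^T(w-w_S)|\le C2^{-j}$. Both claims follow. ∎

*Proof of Proposition 1.* By Carathéodory's theorem, $g=\sum_ka_k\phi_{w_k}$ on the sample, where the sum is finite, $w_k\in\mathbb S^d$, and $s=\sum_k|a_k|\le\Omega(g)$. We may assume $s>0$. Fix a level $j$. Splitting coefficients if necessary, arrange the terms in at most $C2^{jd}$ groups, each with one sign, one cell of $\mathcal S_j$, and mass at most $s2^{-jd}$.

Within a group, the vector $(|a_k|)$ belongs to the polytope
$$\Bigl\{a'\ge0:\ \sum a_k'=\sum|a_k|,\ \ \sum a_k'w_k=\sum|a_k|w_k\Bigr\},$$
whose vertices have at most $d+2$ nonzero entries. Replace it by a random vertex with the same mean, independently across groups, and keep the signs. The resulting $G$ is unbiased on the sample, has scaled variation norm $s$, and has width at most $C2^{jd}$.

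The linear parts $\Lambda_Sw_k$ cancel in each group. Hence the error of a group has norm at most $C2^{-3j/2}$ times its mass, and independence gives $\mathbb E\|G-g\|_n^2\le Cs^22^{-j(d+3)}$. Take the largest $j$ allowed by the width $m$. If there is none, then $m$ is bounded, and we take $G=s\operatorname{sgn}(a_k)\phi_{w_k}$ with probability $|a_k|/s$. ∎

For a probability measure $Q$ on $\mathbb B^d$, let $Z$ be the isonormal Gaussian process on $L_2(Q)$, and put
$$\omega_Q(\mathcal T,\delta)=\mathbb E\sup\{Z(z):z\in\mathcal T,\ \|z\|_{L_2(Q)}\le\delta\}.$$
The next proof uses Šidák's inequality, as is familiar from the entropy of convex hulls (e.g., Gao, 2004). The inequality says that $P(|\xi_i|\le t_i\text{ for all }i)\ge\prod_iP(|\xi_i|\le t_i)$ for centered jointly Gaussian $\xi_i$.

**Lemma 2.** *For all $Q$ and all integers $1\le k\le N$,*
$$\omega_Q(\mathcal N(k,R),\delta)\le C\sqrt{\log(eN/k)}\,(\delta\sqrt k+RN^{-\alpha}),\qquad \omega_Q(\mathcal F_R,\delta)\le C(\delta\sqrt N+RN^{-\alpha}).$$

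*Proof.* It suffices to treat finite sets of finite networks. By continuity in their Gram matrix, we may take $Q$ to be an empirical measure, so that $Z$ is a standard Gaussian vector.

Let $\ell=\log(eN/k)$ and $2^{j_0d}\le N<2^{(j_0+1)d}$, and apply Lemma 1 with $J>j_0$. For the first bound, let $I$ range over the sets of at most $k$ cells of $\mathcal S_{j_0}$. For the second, take $k=N$ and only $I=\mathcal S_{j_0}$. There are at most $e^{Ck\ell}$ choices of $I$. The sum $H_I$ of the ranges of $\Lambda_S$, $S\in I$, has dimension at most $Ck$.

For each cell $S$ of level $j>j_0$ with parent $S'$, fix an orthonormal basis of the range of $\Lambda_S-\Lambda_{S'}$. Let $K_I$ be the set of $u\perp H_I$ whose inner products with all basis vectors of level $j$ are at most
$$t_j=\{2\ell+2(d+1)(j-j_0)\}^{1/2}$$
in absolute value, for every $j>j_0$. By Šidák's inequality, the Gaussian measure of $K_I$ within $H_I^\perp$ is at least
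$$\prod_{j>j_0}(1-e^{-t_j^2/2})^{C2^{jd}}\ge e^{-Ck}.$$
Gaussian concentration for the distance to $K_I$, together with $\dim H_I\le Ck$, gives $\mathbb E\operatorname{dist}(Z,K_I)\le C\sqrt k$. Concentration and a union bound then give $\mathbb E\max_I\operatorname{dist}(Z,K_I)\le C\sqrt{k\ell}$.

If $u\in K_I$ and $w$ lies in a cell of $I$, telescoping along the cells containing $w$ yields
$$|\langle u,\phi_w\rangle_Q|\le C\sum_{j>j_0}t_j2^{-3j/2}\le C\sqrt\ell\,N^{-\alpha}.$$
For each admissible network $z$, choose $I$ to cover its normalized neurons and let $u$ be the point of $K_I$ nearest to $Z$. Then $Z(z)\le\delta\max_I\operatorname{dist}(Z,K_I)+CR\sqrt\ell\,N^{-\alpha}$. Take expectations. ∎

The next construction uses ridge functions with vanishing moments, as in Siegel and Xu (2024).

**Lemma 3.** *For each integer $L\ge1$ the following hold.*

*(a) There are networks $\psi_1,\dots,\psi_L$ with neurons in $W$ and scaled variation norm at most one, and orthonormal $o_1,\dots,o_L\in L_2(\mu)$, such that*
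$$\|\psi_j\|\le CL^{-\alpha},\qquad \sum_j\langle o_j,\psi_j\rangle\ge cL^{1-\alpha}.$$

*(b) There is an $L$-dimensional space $E_L$ such that every $t\in E_L$ satisfies $\Omega(t)\le\|t\|/\delta_L$ and is a difference of two elements of $\mathcal P_{\|t\|/\delta_L}$. Here $\delta_L=c_0L^{-\gamma/2}$ for a constant $c_0\le1$.*

*Proof.* Let $\Psi(t)=\sum_k\beta_k(t-t_k)_+$ be a rescaled $(d+1)$th finite difference of a hat function, supported in $[-1,1]$, with $|t_k|\le1$ and $\sum_k|\beta_k|=1/2$. It is orthogonal to polynomials of degree at most $d$. Put $h=L^{-1/d}/12$ and
$$\psi(x)=h\Psi\bigl((v^Tx-b)/h\bigr),$$
where $v$ is a uniform unit vector and $b$ is independent and uniform on $[-1/3,1/3]$. This network has normalized neurons in $W$ and scaled variation norm at most one. Also $\|\psi\|^2\le Ch^3$.

For $x,x'\in\frac14\mathbb B^d$, integration over $b$ gives
$$\mathbb E\psi(x)\psi(x')=\tfrac32h^3H(|x-x'|/h),\qquad H(t)=\mathbb EA(tv_1),$$
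where $A$ is the autocorrelation of $\Psi$. We have $H(0)>0$ and $|H(t)|\le C(1+t)^{-d-1}$. For $d=1$, this is because $H$ has compact support. For $d\ge2$, write $H(t)=t^{-1}\int A(r)\varpi(r/t)\,dr$, where the density $\varpi$ of $v_1$ is smooth near zero, and use Taylor's formula with the vanishing moments of $A$.

Take $L$ independent copies $\psi_j$ and define $Uz=\sum_jz_j\psi_j$. Let $s_i$ be the singular values of $U$ as a map into $L_2(\frac14\mathbb B^d,dx)$. The kernel formula gives
$$\mathbb E\sum s_i^2\ge cLh^3,\qquad \mathbb E\sum s_i^4\le CLh^6+CL^2h^{6+d}\le CLh^6.$$
By Hölder's inequality, $\mathbb E\sum s_i^2\le(\mathbb E\sum s_i)^{2/3}(\mathbb E\sum s_i^4)^{1/3}$. So some realization has $\sum s_i\ge cL^{1-\alpha}$. Restriction from $L_2(\mu)$ is bounded, so the singular values of $U:\mathbb R^L\to L_2(\mu)$ also sum to at least $cL^{1-\alpha}$. The polar decomposition of $U$ gives (a).

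The squares of these singular values sum to at most $CL^{1-2\alpha}$. By Cauchy–Schwarz, at least $cL$ of them exceed $cL^{-\alpha}$. Each $t$ in the span of the corresponding left singular vectors is $Uz$ with
$$\sum_j|z_j|\le\sqrt L\,|z|\le CL^{1/2+\alpha}\|t\|.$$
Separate its neurons by sign. Applying this with a constant multiple of $L$ in place of $L$ gives (b). ∎

*Proof of Proposition 2.* The sphere of radius $\delta_L$ in $E_L$ lies in $\mathcal F_1$. Suppose all its points have distance less than $\delta_L/2$ from a set $\mathcal T$. Projecting onto $E_L$, and choosing the point of the sphere in the direction of the projected Gaussian vector, gives
$$\omega_\mu(\mathcal T,2\delta_L)\ge c\delta_L\sqrt L.$$

For (a), take $\mathcal T=\mathcal F_{c_1}$ and $N=\lfloor L/L_0\rfloor$. Lemma 2 yields $1\le C\{L_0^{-1/2}+c_1(2L_0)^\alpha\}$. This is false if $L_0$ is large and then $c_1$ is small.

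For (b), take $\mathcal T=\mathcal N(2m,R)$, $k=2m$, $L=Ak$ and $N=AL$, with $A$ an integer. Lemma 2 yields
$$1\le C\sqrt{\log(eA^2)}\,(A^{-1/2}+RA^{-\alpha}),$$
which is false for $A$ large in terms of $R$. The decomposition of $t$ comes from Lemma 3(b). ∎

## Appendix B: Proofs for Section 3

For a fixed function $q$ with $|q|\le3M$, define
$$\mathbb W_q(h)=\frac1n\sum_i\{q(x_i)+\varepsilon_i\}h(x_i)-\langle q,h\rangle.$$

**Lemma 4.** *With probability at least $1-3e^{-m_*}$, all $h$ of finite variation norm satisfy*
$$|\mathbb W_q(h)|\le C\{\sqrt{r_n}\|h\|+r_n\Omega(h)\},\qquad \bigl|\|h\|_n^2-\|h\|^2\bigr|\le\tfrac12\|h\|^2+Cr_n\Omega(h)^2.$$

*Proof.* Let $\mathcal H=\{h\in\mathcal F_1:\|h\|\le\delta\}$, where $\delta=A\sqrt{r_n}$ and $A\ge1$. Let $\mathcal R$ be its expected Rademacher complexity. Symmetrization and contraction bound the expectations of both
$$\sup_{\mathcal H}|(\mu_n-\mu)h^2|\quad\text{and}\quad\sup_{\mathcal H}|(\mu_n-\mu)(qh)|\tag{6}$$
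by $C\mathcal R$. Rademacher averages are bounded by a constant times Gaussian averages. Thus Lemma 2, with $Q=\mu_n$ and $N=\lceil m_*\rceil$, gives
$$\mathcal R\le C\sqrt{r_n}\,(\delta^2+C\mathcal R)^{1/2}+Cr_n,$$
and so $\mathcal R\le CAr_n$.

By Talagrand's inequality (Wainwright, 2019, Theorem 3.27), each supremum in (6) is at most $C(\mathcal R+\delta\sqrt{m_*/n}+m_*/n)\le CAr_n$, except with probability $e^{-m_*}$. Fix $A$ so that $CAr_n\le\delta^2/2$. On this event $\|h\|_n\le2\delta$ throughout $\mathcal H$. Conditionally on the design, Lemma 2 and Gaussian concentration then give $\sup_{\mathcal H}|\mathbb W_0(h)|\le Cr_n$, except with probability $e^{-m_*}$. Apply these bounds to $h/\max(\Omega(h),\|h\|/\delta)$. ∎

*Proof of Proposition 3.* With $h=\hat f-g$, expanding (3) gives
$$\tfrac12\|h\|_n^2-\mathbb W_{f-g}(h)-\langle f-g,h\rangle+\lambda\hat\nu\le\lambda\Omega(g)+\{C_d\Omega(g)^2+\eta\}m^{-\gamma}.\tag{7}$$
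Work on the events of Lemma 4 for $q=0$ and $q=f-g$.

First apply (7) with $f$ in place of $g$. Lemma 4 gives $\|h\|\le\sqrt2\|h\|_n+C\sqrt{r_n}\,\Omega(h)$, and hence $\mathbb W_0(h)\le\frac12\|h\|_n^2+Cr_n(1+\hat\nu)$. Therefore
$$\lambda\hat\nu\le\lambda M+Cm^{-\gamma}+Cr_n(1+\hat\nu).$$
For $C'\ge1$ large enough, this implies $\hat\nu\le C$.

Now return to the given $g$. Since $\Omega(h)\le C$, Lemma 4 yields
$$\tfrac12\|h\|_n^2-\mathbb W_{f-g}(h)\ge\tfrac18\|h\|^2-Cr_n.$$
Insert this into (7) and take expectations.

It remains to account for the exceptional event. Comparison with the zero network gives $\lambda\hat\nu\le\|y\|_n^2+1$, and $\lambda\ge1/n$. Thus $\frac18\|h\|^2-\langle f-g,h\rangle+\lambda\hat\nu$ is always at most $Cn^2(1+\|y\|_n^4)$. By Cauchy–Schwarz, the exceptional event contributes at most $Cn^2e^{-m_*/2}\le Cr_n$. ∎

*Proof of Proposition 4.* Choose an even $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1/2,1/2]$. Put $F(t)=\chi(t)\sqrt{1+t^2}$.

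We use the range and support theorems for the Radon transform (Helgason, 1999, Chapter I). Suppose that a smooth even function of $(v,t)$ vanishes for $|t|>r$, and that its $k$th moment in $t$ is a homogeneous polynomial of degree $k$ in $v$ for every $k$. Then it is the Radon transform of a smooth function supported in $r\mathbb B^d$.

The function $F''(t)$ qualifies, since its odd moments vanish and its even moments are multiples of $|v|^k=1$. Let $p_0$ be its inverse transform; for $d=1$, take $p_0=F''$. For $|v|=1$,
$$\int p_0(x)\phi_{(v,b)}(x)\,dx=\int F''(t)(t+b)_+\,dt=F(b).$$
Let $p$ be $p_0$ divided by the density of $\mu$. By homogeneity, $\langle p,\phi_w\rangle=\chi(b/|v|)$ for $w\in\mathbb S^d$ with $v\ne0$, and the inner product vanishes for $v=0$. Finally, $p$ is smooth, and smooth functions on $\mathbb B^d$ have finite variation norm (Bach, 2017). ∎

*Proof of Proposition 5.* By Cauchy–Schwarz applied to the likelihood ratio,
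$$\|\mathbb E_{f'}\tilde f-\mathbb E_f\tilde f\|^2\le\mathbb E_f\|\tilde f\|^2\,\Bigl\{\Bigl(\int e^{(f'-f)^2/\sigma_\varepsilon^2}d\mu\Bigr)^n-1\Bigr\}.$$
Since $K$ is uniformly bounded, $u\mapsto e(u)$ is continuous on $K$ in $L_2(\mu)$. Let $\Pi_K$ be the metric projection onto the compact convex set $K$. By Schauder's theorem, $u\mapsto\Pi_K(u-e(u))$ has a fixed point. At that point $\langle e,u'-u\rangle\ge0$ for all $u'\in K$. The claim follows from the symmetry of $K$. ∎

## Appendix C: Proofs for Sections 4 and 5

We repeatedly use Jensen's inequality $\Omega(\mathbb E_f\hat f)\le\mathbb E_f\hat\nu$ and the identity
$$\operatorname{Var}_f(\hat f)=\mathbb E_f\|\hat f-g\|^2-\|e\|^2,\qquad e=\mathbb E_f\hat f-g.\tag{8}$$

*Proof of Theorem 1.* Take $C_0\ge C'$. The constants in (4) and (5) are unaffected by increasing $C_0$ or decreasing $\eta$.

**Step 1: Upper bounds.** Taking $g=f$ in (4) bounds the risk, and hence $B^2$, by $C\lambda$.

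For the variance, let $f_\lambda$ minimize $\frac12\|f-g\|^2+\lambda\Omega(g)$ over $g$. Then $\Omega(f_\lambda)\le M$, and the optimality condition gives
$$\langle f-f_\lambda,\mathbb E_f\hat f-f_\lambda\rangle\le\lambda\{\Omega(\mathbb E_f\hat f)-\Omega(f_\lambda)\}\le\lambda\{\mathbb E_f\hat\nu-\Omega(f_\lambda)\}.$$
So (4) with $g=f_\lambda$ yields $\mathbb E_f\|\hat f-f_\lambda\|^2\le C(m^{-\gamma}+r_n)$. Now use (8).

**Step 2: Lower bound on the bias.** Let $L$ be the least integer with $L\ge L_0$ and $4M\delta_L^2\le c_1\lambda$. Since $\lambda\le\lambda_0$, we have $\delta_L^2\ge c\lambda$. Take $f=Mt$, with $t$ from Proposition 2(a). Inequality (4) with $g=0$ gives
$$\lambda\,\mathbb E_f\hat\nu\le2\|f\|^2+\eta m^{-\gamma}+Cr_n.$$
Hence $\mathbb E_f\hat\nu\le c_1M/2+\eta/\kappa+C/C_0\le c_1M$ for small $\eta$ and large $C_0$. The mean of $\hat f$ therefore lies in $\mathcal F_{c_1M}$, and $\|\mathbb E_f\hat f-f\|\ge M\delta_L/2$.

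**Step 3: Lower bound on the variance for narrow networks.** Let $s\le M/3$ be a small constant to be fixed below. The other constants in this step do not depend on it. Suppose that $\eta\le s^2$ and $r_n\le s^2m^{-\gamma}$.

Apply Proposition 2(b) with $R=8$. By the triangle inequality, one of $sg_+$ and $sg_-$ has distance at least $c_2sm^{-\gamma/2}$ from $\mathcal N(m,4s)$. Call it $g$. Apply Proposition 5 with $f_1=g+\lambda p$ and $K=\mathcal F_{M/3}$, and put $f=f_1+u$. Then (5) gives
$$\lambda\,\mathbb E_f\{\hat\nu-\langle p,\hat f\rangle\}+\frac M3\|e\|_*\le Cs^2m^{-\gamma}.$$
Both terms are nonnegative. Since $\lambda\ge\kappa m^{-\gamma}$, for small $s$ we obtain
$$\mathbb E_f\hat\nu\le\langle p,g\rangle+\Omega(p)\|e\|_*+Cs^2\le s+Cs^2\le2s.$$

This has two consequences. First, $\Omega(e)\le3s$, so
$$\|e\|^2\le\Omega(e)\|e\|_*\le Cs^3m^{-\gamma}.$$
Second, by Markov's inequality $\hat f\in\mathcal N(m,4s)$ with probability at least $1/2$. By (8),
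$$\operatorname{Var}_f(\hat f)\ge(c_2^2/2-Cs)s^2m^{-\gamma}.$$
Fixing $s$ small gives $V\ge c(m^{-\gamma}+r_n)$ in this case.

**Step 4: Lower bound on the variance for wide networks.** Now suppose that $r_n>s^2m^{-\gamma}$. We use an integrated Cramér–Rao argument; compare Gill and Levit (1995) and Derumigny and Schmidt-Hieber (2023).

Take $\psi_j$ and $o_j$ from Lemma 3(a). Let $\psi_j^+$ be $\psi_j$ with its outer weights replaced by their absolute values. For $z\in[-1,1]^L$ and $\beta=M/(6L)$, put
$$g_z=\beta\sum_j(\psi_j^++z_j\psi_j)\in\mathcal P_{M/3},\qquad f_z=g_z+\lambda p,\qquad e(z)=\mathbb E_{f_z}\hat f-g_z.$$
By (5) with $u=0$, we have $\|e(z)\|^2\le Cr_n$.

The score for $z_j$ is $S_j=\beta\sigma_\varepsilon^{-2}\sum_i\varepsilon_i\psi_j(x_i)$, and $\mathbb ES_j^2\le C\beta^2nL^{-2\alpha}$. We may differentiate under the expectation because $\|\hat f\|$ grows at most quadratically in $y$. By the Cauchy–Schwarz and Bessel inequalities,
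$$\sum_j\partial_j\langle o_j,e(z)\rangle=\mathbb E\sum_j\langle o_j,\hat f-\mathbb E\hat f\rangle S_j-\beta\sum_j\langle o_j,\psi_j\rangle\le C\beta\sqrt{nV}\,L^{1/2-\alpha}-c\beta L^{1-\alpha}.$$

Integrate against the density $\prod_j\cos^2(\pi z_j/2)$, which vanishes on the boundary and has Fisher information $\pi^2$ in each coordinate. Integration by parts bounds the integral of the left-hand side below by $-\pi\sqrt L\sup_z\|e(z)\|$. Dividing by $\beta L^{1-\alpha}$ gives
$$1\le C\sqrt{nV/L}+C\sqrt{r_nL^\gamma}.$$
Take $L=\lfloor c'm_*\rfloor$, with $c'$ so small that the last term is at most $1/2$. Then $V\ge cL/n\ge cr_n$, which completes the proof. ∎

*Proof of Theorem 2.* Put $C_1=2M/\kappa+4C_dM^2+1$, and take $t$ from Proposition 2(b) with $R=4C_1/(\kappa M)$. One of $f_0$ and $f_0+Mt$ has distance at least $c_2m^{-\gamma/2}$ from $\mathcal N(m,2C_1/\kappa)$, where $c_2=Mc_R/2$. Call it $g$, and note that $\Omega(g)\le2M$.

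For a constant $T\ge1$, apply Proposition 5 with $f_1=g$ and
$$K=\{u\in\mathcal F_T:\|u\|\le Tm^{-\gamma/2}\}.$$
Put $f=g+u$. If $m/m_*$ is small enough in terms of $T$, Proposition 3 applies with radius $2M+T$, and its last term is at most $m^{-\gamma}$. Hence
$$\lambda\,\mathbb E_f\hat\nu+\sup_{u'\in K}\langle u',e\rangle\le C_1m^{-\gamma}.$$
It follows that $\mathbb E_f\hat\nu\le C_1/\kappa$ and $\Omega(e)\le2M+C_1/\kappa$. Taking for $u'$ the largest multiple of $e$ in $K$ gives
$$T\|e\|^2\le C_1m^{-\gamma}\max\{\Omega(e),\,m^{\gamma/2}\|e\|\}.$$
Thus $\|e\|^2\le C_2m^{-\gamma}/T$, with $C_2$ independent of $T$. By Markov's inequality and (8),
$$\operatorname{Var}_f(\hat f)\ge(c_2^2/2-C_2/T)m^{-\gamma}.$$
Fix $T$ large. Finally, $\Omega(f)\le2M+T$ and $\|f-f_0\|\le(M+T)m^{-\gamma/2}$. ∎

*Proof of Theorem 3.* The norm of $\hat f$ is no longer controlled, so we clip it. Put
$$\ell=\log(em),\qquad L=\lceil A_2m\ell^2\rceil,\qquad s=a(m/L)^\gamma,\qquad \tau=A_1\sqrt{\log(eL)}.$$
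The constants are chosen in the order $a\le M/3$ small, $A_1$ large, $A_2\ge1$ large.

Let $\mathcal C$ be the class of width-$m$ networks clipped to $[-\tau,\tau]$, and let $\tilde f\in\mathcal C$ be the clipped estimator. Clipping is a contraction, and the variance is half the mean squared distance between independent copies. Hence $\operatorname{Var}_f(\tilde f)\le\operatorname{Var}_f(\hat f)$.

The pseudodimension of $\mathcal C$ is at most $Cm\ell$ (Bartlett et al., 2019). Therefore, for every $Q$ and $\delta\le\tau$, it has a $\delta$-net in $L_2(Q)$ of log-cardinality at most
$$Cm\ell\log(e\tau/\delta)\tag{9}$$
(van der Vaart and Wellner, 1996, Theorem 2.6.7).

**Step 1: A hard target.** Let $P$ be the orthogonal projection onto $E_L$. We claim that some $g\in\mathcal P_s$ satisfies
$$\|P(z-g)\|\ge s\delta_L/8\quad\text{for all }z\in\mathcal C.\tag{10}$$
Suppose not, and take an $(s\delta_L/8)$-net of $\mathcal C$ in $L_2(\mu)$. By Lemma 3(b), projected differences of net points cover the ball of radius $s\delta_L$ in $E_L$ at half that radius. Comparing volumes and using (9) gives $L\le Cm\ell\log(eL)$, with $C$ independent of $A_2$. This is false for large $A_2$.

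**Step 2: An empirical process bound.** Apply Proposition 5 to $\tilde f$ with $f_1=g+\lambda p$ and $K=\mathcal F_{M/3}$, and put $f=f_1+u$. Define
$$\Xi=\sup_{h\in\mathcal C-g}\Bigl\{\mathbb W_{f-g}(h)-\tfrac12\|h\|_n^2+\tfrac18\|h\|^2\Bigr\}.$$
The quadratic part equals $-\frac5{16}(\mu_n-\mu)h^2-\frac3{16}(\mu_n+\mu)h^2$. Symmetrizing with a ghost sample, as in Liang, Rakhlin and Sridharan (2015), gives
$$\mathbb E\Xi\le2\,\mathbb E\sup_h\frac1n\sum_i\Bigl\{\zeta_i\bigl(\xi_i-\tfrac5{16}h_i\bigr)h_i-\tfrac3{16}h_i^2\Bigr\}.$$
Here the $\zeta_i$ are independent signs, $\xi_i=y_i-g(x_i)$, and $h_i=h(x_i)\in[-2\tau,2\tau]$.

Condition on the data and let $Y=\max_i|\xi_i|+\tau$. For fixed $h$, the sum has moment generating function at most one at $3/(8Y^2)$. Its expected maximum over a net is therefore at most $8Y^2/3$ times the log-cardinality. Use a $(\tau/n)$-net in $L_2(\mu_n)$, which changes the supremum by at most $CY^2/n$. Since $\mathbb EY^2\le C\log n$, (9) gives $\mathbb E\Xi\le Cm(\log n)^3/n$.

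**Step 3: Locating the mean.** We have $(y_i-\tilde f(x_i))^2\le(y_i-\hat f(x_i))^2+(|y_i|-\tau)_+^2$. With $h=\tilde f-g$, inequality (3) therefore yields
$$\tfrac18\|h\|^2+\lambda\{\hat\nu-\langle p,\tilde f\rangle\}-\langle u,h\rangle\le C_ds^2m^{-\gamma}+\Xi+\frac1n\sum_i(|y_i|-\tau)_+^2.$$
The first two terms have a nonnegative sum. This is clear if $\tilde f=\hat f$. Otherwise $\hat\nu\ge\tau/\sqrt2$, and for large $A_1$,
$$\lambda\langle p,\tilde f\rangle\le\lambda s+2\lambda^2\|p\|^2+\tfrac18\|h\|^2\le\lambda\hat\nu+\tfrac18\|h\|^2.$$
Taking expectations, with $e=\mathbb E_f\tilde f-g$, gives
$$\frac M3\|e\|_*\le C_ds^2m^{-\gamma}+C\exp(-c\tau^2)+\frac{Cm(\log n)^3}{n}.$$

Each term on the right is at most $Ms\delta_L^2/144$. For the first, use $s^2m^{-\gamma}=asL^{-\gamma}$ and take $a$ small. For the second, use $s\delta_L^2\ge ac_0^2L^{-2\gamma}$ and take $A_1$ large. For the third, use $s\delta_L^2\asymp m^{-\gamma}\ell^{-4\gamma}$ and $m^{1+\gamma}\le n/(\log n)^{4+4\gamma}$, and take $n$ large.

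By Lemma 3(b), $\|Pe\|\le\|e\|_*/\delta_L\le s\delta_L/16$. Together with (10), this shows that
$$\|\tilde f-\mathbb E_f\tilde f\|\ge\|P(\tilde f-g)\|-\|Pe\|\ge s\delta_L/16$$
for every sample. Since $s^2\delta_L^2\asymp m^{-\gamma}\ell^{-6\gamma}$, the theorem follows. ∎
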